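\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{The Failure Exponent of Nested Graph Neural Networks\\ on Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing graph neural networks (GNNs) give all $n$-node $r$-regular graphs the same representation. A Nested GNN (NGNN) avoids this by running a base GNN on a rooted subgraph around each node. Zhang and Li proved that, for $3\le r<\sqrt{2\log n}$, subgraphs of height about $(\frac12+\epsilon)\log_{r-1}n$ and about $\epsilon\log_{r-1}n$ layers leave only an $o(1)$ fraction of pairs undistinguished. Later work obtained $o(n^{-1/2})$ for related models. We determine the true rate. At the same height, for all degrees $3\le r\le n^{o(1)}$, every fixed number $\ell\ge1$ of layers and every $0<\epsilon\le1/(4\ell+4)$, the fraction is $\exp(-n^{(2\ell+1)\epsilon+o(1)})$. Thus one layer already makes failure stretched exponentially rare, and each further layer adds exactly $2\epsilon$ to the exponent. The constant $\frac12$ is a sharp threshold for this behavior. With distance features and one layer, a typical graph shares its representation with an $\exp(-n^{1+o(1)})$ fraction of all regular graphs, and no invariant achieves a larger exponent.
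\end{abstract}

\section{Introduction}
A model for graph classification can separate two graphs only if it represents them differently. Message passing GNNs are limited in this respect by the Weisfeiler-Lehman (1-WL) test \cite{xu,morris}. Regular graphs are the extreme case: without node features, all regular graphs of a given size and degree receive one representation.

Zhang and Li \cite{ngnn} introduced NGNN to overcome this limit. It cuts out the height-$h$ rooted subgraph of every node, runs $\ell$ layers of message passing inside it, and pools first over each subgraph and then over the graph. Their main theorem says that, for $3\le r<\sqrt{2\log n}$, an NGNN with
\[
h\le\Big\lceil\big(\tfrac12+\epsilon\big)\tfrac{\log n}{\log(r-1-\epsilon)}\Big\rceil,\qquad
\ell\le\Big\lceil\epsilon\tfrac{\log n}{\log(r-1-\epsilon)}\Big\rceil
\]
distinguishes a $1-o(1)$ fraction of the pairs of $n$-node $r$-regular graphs. For $K$-hop GNNs \cite{khop} and ESC-GNN \cite{esc}, which use distances to the root, the fraction $1-o(n^{-1/2})$ is known at essentially the same heights and degrees.

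We improve this theorem in depth, in degree and in failure rate. One layer suffices, with no distance features. The degree may be any $n^{o(1)}$. The fraction of undistinguished pairs is $\exp(-n^{(2\ell+1)\epsilon+o(1)})$ for small $\epsilon$, where we prove both the upper and the lower bound.

The earlier proofs show that one node of the first graph looks different from every node of the second. We instead study the whole histogram of node representations. Rewiring one edge changes about $n^{2\epsilon}$ of these representations, which is too coarse an operation to reveal the exponent. Our main idea is to rewire at two places, so far apart that very few roots notice both. The resulting second difference of the histogram is sparse but nonzero, and a typical graph has nearly as many independent second differences as it has node representations.

\section{Preliminaries}
\subsection{Notation and problem definition}
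Let $\mathcal G_{n,r}$ be the set of simple $r$-regular graphs on $\{1,\dots,n\}$, with $rn$ even. Throughout, $n\to\infty$ and $3\le r\le n^{o(1)}$. ``Almost every'' means all but an $o(1)$ fraction. Put $b=r-1$ and $L=\log n/\log b$.

For a node or node set $U$, the \emph{ball} $B_i(U)$ is the set of nodes within distance $i$ of $U$, or the subgraph they induce. The \emph{level} of a node is its distance from $U$. The height-$h$ rooted subgraph of $v$ is $B_h(v)$.

Given a model, let $\pi(G)$ be the fraction of graphs in $\mathcal G_{n,r}$ that have the same representation as $G$. Its average $\bar\pi$ over $G\in\mathcal G_{n,r}$ is the fraction of pairs that the model fails to distinguish.

\subsection{Weisfeiler-Lehman test and NGNN}
The 1-WL test starts from a constant coloring $\chi_0$. The color $\chi_{j+1}(x)$ consists of $\chi_j(x)$ and the multiset of $\chi_j$-colors of the neighbors of $x$. Run it inside $B_h(v)$, and set
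\begin{equation}\label{eq:ngnn}
c_G(v)=\{\!\{\chi_\ell(x):x\in B_h(v)\}\!\},\qquad \Phi(G)=\sum_{v=1}^n[c_G(v)],
\end{equation}
where $[y]$ is the unit vector indexed by $y$. We call $c_G(v)$ the \emph{color of the root} $v$, so that $\Phi(G)$ is the histogram of root colors.

An NGNN is \emph{proper} if its message passing and both pooling layers are injective \cite{ngnn}. Without node features, the output of any NGNN with these layers is a function of $\Phi(G)$. A proper one distinguishes $G$ from $G'$ exactly when $\Phi(G)\ne\Phi(G')$.

\section{The failure rate of NGNN}
\subsection{Limitations of the known guarantees}
A failure rate of $o(n^{-1/2})$ can be achieved by a representation of $O(\log n)$ bits. Such a guarantee therefore says little about how much of the graph a model retains. It also cannot tell us what an additional layer or a larger subgraph contributes. The order of $\log(1/\pi(G))$ answers both questions.

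\subsection{What a shallow base GNN sees}
Let $s_i$ be the number of nodes at distance $i$ from $v$, and $e_i$ the number of edges between levels $i$ and $i+1$.

\begin{definition}
The \textbf{profile} of $v$ is the vector of $2\ell+1$ integers
\[
f(v)=\big(|B_{h-\ell}(v)|,\ s_{h-\ell+1},e_{h-\ell+1},\ \dots,\ s_h,e_h\big).
\]
\end{definition}

The boundary of $B_h(v)$ is visible through its missing edges, and each layer carries this signal one level inward. We will show that, up to small corrections, the color of $v$ contains the same information as its profile. At height $(\frac12+\epsilon)L$, each coordinate fluctuates by about $n^\epsilon$. This gives about $n^{(2\ell+1)\epsilon}$ colors.

\subsection{The representation power of NGNN}
\begin{theorem}\label{thm:main}
Fix $\ell\ge1$ and $0<\epsilon<\frac16$, and put $\gamma=(2\ell+1)\epsilon$. Let $3\le r\le n^{o(1)}$ and $h=(\frac12+\epsilon+o(1))L$. Every proper NGNN with height $h$, with $\ell$ layers and without node features satisfies the following.
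\begin{enumerate}
\item[(a)] For every $G\in\mathcal G_{n,r}$, \ $\pi(G)\le\exp(-n^{\min\{\gamma,\,1/2-\epsilon\}-o(1)})$.
\item[(b)] For almost every $G\in\mathcal G_{n,r}$, \ $\exp(-n^{\gamma+o(1)})\le\pi(G)\le\exp(-n^{\min\{\gamma,\,1-4\epsilon\}-o(1)})$.
\end{enumerate}
In particular, if $\epsilon\le1/(4\ell+4)$, then the fraction of undistinguished pairs is
\[
\bar\pi=\exp\big(-n^{(2\ell+1)\epsilon+o(1)}\big).
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. We note three consequences. First, the case $\ell=1$ implies the theorem of \cite{ngnn}: the degree sequences of the rooted subgraphs alone fail on only an $\exp(-n^{3\epsilon+o(1)})$ fraction of pairs, for $\epsilon\le\frac18$. Second, part (a) has no exceptional graphs, so one graph of the pair may be chosen adversarially. Third, for any fixed $0<\zeta<\frac12$, taking $\epsilon=\zeta/5$ and $\ell=\lceil3/\zeta\rceil$ gives $\pi(G)\le\exp(-n^{1-\zeta})$ for almost every $G$. Since $|\mathcal G_{n,r}|\le n^{rn}=\exp(n^{1+o(1)})$, constant depth comes arbitrarily close to the largest possible exponent.

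Below height $\frac12L$, no choice of base GNN gives a stretched exponential rate.

\begin{theorem}\label{thm:below}
Fix $0<\epsilon<\frac12$. Let $3\le r\le n^{o(1)}$ and $h\le(\frac12-\epsilon)L$. Any model whose output depends only on the multiset of isomorphism types of the height-$h$ rooted subgraphs has $\bar\pi\ge\exp(-(\log n)^{O_\epsilon(1)})$.
\end{theorem}

The experiments in \cite{ngnn} label each node of a subgraph by its distance to the root. With this feature, one layer attains the largest possible exponent for typical graphs.

\begin{theorem}\label{thm:de}
Fix $\epsilon>0$. Let $3\le r\le n^{o(1)}$ and $h\ge(\frac12+\epsilon)L$. A proper one-layer NGNN with shortest path distance features has $\pi(G)\le\exp(-n^{1/2-o(1)})$ for every $G\in\mathcal G_{n,r}$, and $\pi(G)=\exp(-n^{1+o(1)})$ for almost every $G$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:other}.

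\subsection{Discussion}
\textbf{Range of sharpness.} The exponent is exact for $\epsilon\le1/(4\ell+4)$ in the case of $\bar\pi$, and for $\epsilon\le1/(2\ell+5)$ in the case of a typical $\pi(G)$. Outside these ranges our bounds do not match. Theorem~\ref{thm:below} concerns the rate only. It does not rule out $\bar\pi=o(1)$ at smaller heights.

\textbf{Size of the representation.} When $\epsilon\le1/(2\ell+5)$, part (b) shows that $n^{\gamma+o(1)}$ bits are necessary and sufficient to store $\Phi(G)$ for almost every $G$. This measures what an injective graph pooling has to retain. Our results concern expressive power and say nothing about training.

\section{Related work}
The height $(\frac12+\epsilon)L$ goes back to Bollob\'as \cite{bollobas}, who showed that distance sequences of this length separate the nodes of a random regular graph. Li et al.\ \cite{de} brought his argument to GNNs, and the guarantees of \cite{ngnn,khop,esc} belong to this line. Our level-by-level estimate in Lemma~\ref{lem:light} also follows his idea. These works give at best polynomial failure bounds. A separate line compares subgraph GNNs with higher-order tests in the worst case \cite{frasca,hom}, which does not measure how often they fail.

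Stronger invariants can determine a typical regular graph completely. For fixed $r$, Mossel and Sun \cite{ms} found, up to an additive constant, the radius at which the isomorphism types of all balls do so. It is $(\frac12+o(1))L$. Our cores, and the count behind Theorem~\ref{thm:below}, are in the spirit of their cycle structures. Isaev et al.\ \cite{isaev} showed that, for large degree, 1-WL on the whole graph separates all nodes with high probability from any nontrivial initial coloring. Both results use information that a shallow NGNN lacks. Indeed, when $\gamma<1$, Theorem~\ref{thm:main}(b) gives a typical graph far more than $n!$ graphs with the same representation, so NGNN does not determine it.

We use several standard tools: switchings \cite{mckay,wormald}, the deletion method of R\"odl and Ruci\'nski (see \cite{deletion}), and a Fourier bound of Littlewood--Offord type. Switchings are also combined with Littlewood--Offord arguments in \cite{isaev}.

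\section{Conclusions}
Just above height $\frac12\log_{r-1}n$, an NGNN with $\ell$ layers fails on an $\exp(-n^{(2\ell+1)\epsilon+o(1)})$ fraction of pairs of regular graphs. This gives an exact exchange rate between subgraph height and depth. It remains open whether the caps $\frac12-\epsilon$ and $1-4\epsilon$ in Theorem~\ref{thm:main} can both be replaced by $1$.

\begin{thebibliography}{99}\small
\bibitem{xu} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
\bibitem{morris} C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
\bibitem{ngnn} M. Zhang, P. Li. Nested graph neural networks. NeurIPS, 2021. arXiv:2110.13197.
\bibitem{khop} J. Feng, Y. Chen, F. Li, A. Sarkar, M. Zhang. How powerful are $K$-hop message passing graph neural networks. NeurIPS, 2022. arXiv:2205.13328.
\bibitem{esc} Z. Yan, J. Zhou, L. Gao, Z. Tang, M. Zhang. An efficient subgraph GNN with provable substructure counting power. arXiv:2303.10576.
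\bibitem{bollobas} B. Bollob\'as. Distinguishing vertices of random graphs. Ann. Discrete Math. 13, 1982.
\bibitem{de} P. Li, Y. Wang, H. Wang, J. Leskovec. Distance encoding: design provably more powerful neural networks for graph representation learning. NeurIPS, 2020.
\bibitem{frasca} F. Frasca, B. Bevilacqua, M. Bronstein, H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. NeurIPS, 2022.
\bibitem{hom} B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. arXiv:2401.08514.
\bibitem{ms} E. Mossel, N. Sun. Shotgun assembly of random regular graphs. arXiv:1512.08473.
\bibitem{isaev} M. Isaev, T. Makai, B. McKay, P. Pra{\l}at, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567.
\bibitem{mckay} B. McKay. Asymptotics for symmetric 0-1 matrices with prescribed row sums. Ars Combin. 19A, 1985.
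\bibitem{wormald} N. Wormald. Models of random regular graphs. Surveys in Combinatorics, 1999.
\bibitem{deletion} S. Janson, A. Ruci\'nski. The deletion method for upper tail estimates. Combinatorica 24, 2004.
\bibitem{freedman} D. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The plan is as follows. We first control the cycles in all balls, and deduce that most roots have rare colors. We then construct gadgets, each consisting of two switchings, whose second difference is sparse and contains a rare color. Many gadgets together make $\Phi$ a sum of independent vectors of high rank, which gives the upper bounds. For the lower bound we count the colors that occur.

We write $x\lesssim y$ for $x\le n^{o(1)}y$. Thus $r,h\lesssim1$ and $b^h=n^{1/2+\epsilon+o(1)}$. A ball of radius $i$ around one node has at most $3b^i$ nodes.

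We work in the configuration model \cite{wormald}. Every node owns $r$ \emph{points}. A \emph{pairing} is a perfect matching of the $rn$ points, whose pairs are the edges of an $r$-regular multigraph. In 1-WL, neighbors are counted with multiplicity. Unless stated otherwise, $G$ is a uniform pairing. Conditioned on being simple it gives a uniform member of $\mathcal G_{n,r}$, and for $r=o(n^{1/3})$ we have \cite{mckay}
\begin{equation}\label{eq:simple}
\Pr(G\text{ is simple})=\exp\big(-(r^2-1)/4+o(1)\big)\ge\exp(-r^2).
\end{equation}
A partial pairing $P$ is made $r$-regular by attaching an infinite $b$-ary tree at every unpaired point. This defines $c_P(v)$ for $1\le v\le n$, and hence $\Phi(P)$.

A \emph{search forest} of $B_i(U)$ selects, for each node outside $U$, one edge to the previous level. The other edges of the ball are \emph{surplus}, and their points are \emph{marked}. In a search tree of $B_h(v)$, the subtrees rooted at level $h-\ell+1$ are the \emph{blocks}. A surplus edge of $B_h(v)$ is \emph{crowded} if one of its points shares a block with another marked point, possibly its own second point.

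\begin{definition}
An isomorphism invariant $c$ of the rooted ball $B_h(v)$ is \textbf{admissible} if it determines the number of edges of the ball, and it determines an estimate of $f(v)$ whose error in each coordinate is at most $r^{\ell+2}$ times the number of crowded edges.
\end{definition}

The upper bounds come from the following statement, in which $\Phi$ is the histogram of $c$.

\begin{proposition}\label{prop}
Let $c$ be admissible. Fix $2\epsilon<\kappa<\frac12-\epsilon$ and $0<\theta<\min\{\gamma,1-2\epsilon-\kappa\}$. There is a set $\mathcal E$ of pairings with $\Pr(\mathcal E)\le\exp(-\Omega(n^\kappa))$ such that, for all $y$,
\[
\Pr(\Phi(G)=y,\ G\notin\mathcal E)\le2\exp(-n^\theta/5).
\]
\end{proposition}

Fix $\delta>0$ sufficiently small in terms of $\epsilon,\ell,\kappa,\theta$, and put
\[
k=\lceil n^\kappa\rceil,\quad m=\lceil n^\theta\rceil,\quad M=n^{\theta+6\delta},\quad \rho=\lceil2\delta L\rceil,\quad t=\lfloor(2\epsilon-\delta)L\rfloor.
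\]
Then $2\rho<t$, \ $2t+2\le h$ and $kb^h\le n^{1-10\delta}$. An event is \emph{negligible} if its probability is $\exp(-\Omega(k))$.

\subsection{The structure of a rooted subgraph}
\begin{lemma}\label{lem:adm}
The color in \eqref{eq:ngnn} is admissible.
\end{lemma}
\begin{proof}
The color determines the degree sequence of the ball, and hence its number of edges. Call a node at a level in $(h-\ell,h]$ a \emph{dead end} if it has no edge to the next level. A dead end has $b\ge2$ marked points, so there are at most as many dead ends as crowded edges.

Let $d(x)$ be the distance in the ball from $x$ to the nodes whose degree in the ball is less than $r$. The color $\chi_\ell(x)$ determines $\min\{d(x),\ell\}$. It determines $r-\deg x$ if $d(x)=0$, and the number of edges from $x$ to nodes with smaller $d$ if $0<d(x)<\ell$. When no dead end lies within distance $\ell$ of $x$, these quantities equal $\min\{h-\operatorname{level}(x),\ell\}$ and the number of edges from $x$ to the next level. Summing over $x$ therefore estimates $f(v)$, with error at most $3b^\ell r\le r^{\ell+2}$ per dead end.
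\end{proof}

A walk is \emph{non-backtracking} if no step reverses the preceding step. The \emph{core} $K_P(w)$ is the union of the non-backtracking walks from $w$ to $w$ of length at most $2h+1$. For partial pairings $P,P'$, the definition gives
\begin{equation}\label{eq:mono}
K_P(w)\subseteq P'\ \Longrightarrow\ K_P(w)\subseteq K_{P'}(w).
\end{equation}
In particular, deleting edges outside a core does not change that core.

\begin{lemma}\label{lem:core}
The rooted core of $w$ determines the rooted ball $B_h(w)$ up to isomorphism. It has at most $2h+1$ edges per surplus edge of $B_h(w)$.
\end{lemma}
\begin{proof}
A surplus edge and the tree paths to its ends form one of the walks in the definition. The ball consists of the union of these walks together with pendant trees. Any walk in the definition stays in the ball and cannot enter a pendant tree, so this union is the core. The pendant trees are determined because every node at a level below $h$ has degree $r$.
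\end{proof}

\subsection{Few cycles and many private walks}
Call a partial pairing \emph{sparse} if the following hold for all nodes $v$, all sets $U$ with $|U|\le r^{\ell+4}$, and all search forests:
\begin{enumerate}
\item[(S1)] $B_{\lfloor L/2\rfloor}(U)$ has at most $n^\delta$ surplus edges;
\item[(S2)] $B_{h+1}(U)$ has at most $n^{2\epsilon+\delta}$ surplus edges;
\item[(S3)] $B_h(v)$ has at most $n^\delta$ crowded edges.
\end{enumerate}
Call a pairing $G$ \emph{tame} if $G\setminus Z$ is sparse for some set $Z$ of at most $k\log^2n$ edges, every $B_h(v)$ has at most $k$ surplus edges, and $B_{2\rho}(v)$ is a tree for all but $n^{0.9}$ nodes $v$. For tame $G$ we fix such a $Z$, and let $Z^+$ be the set of nodes within distance $h+1$ of its edges. Then $|Z^+|\le n^{1-\delta}$.

\begin{lemma}\label{lem:tame}
(a) The event that $G$ is not tame is negligible.

(b) There is a constant $C=C(\epsilon,\delta)$ such that almost every graph in $\mathcal G_{n,r}$ is sparse, has at most $C$ crowded edges in each $B_h(v)$, and has at most $C$ surplus edges in each $B_{\lfloor(1/2-\delta)L\rfloor}(v)$.
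\end{lemma}
\begin{proof}
Put $p=1/(rn-n^{2/3})$. A set $T$ of at most $n^{0.6}$ edges is contained in $G$ with probability at most $p^{|T|}$. This remains true given that $G$ is simple. Indeed, in a simple pairing containing $T$ and a further edge $aa'$, choose an oriented edge $zz'\notin T$ at distance at least two from $aa'$, and replace the two by $az,a'z'$. There are at least $rn-2|T|-O(r^2)$ choices. The result is simple, contains $T$, and determines both the original pairing and the choice. The bound follows by induction on $|T|$.

A \emph{witness} for $J$ surplus edges in $B_i(U)$ consists of these edges and the forest paths from $U$ to their ends. Give each marked point an \emph{address}: its source in $U$ and the successive choices of outgoing points leading to it. There are $A\lesssim b^i$ possible addresses. A witness is specified by $U$, a set of $J$ pairs of addresses, and the far point of each forest edge, listed in order of depth. Each forest edge contributes at most $rn$ choices and a factor $p$, and $(rnp)^{4h+4}\le2$. So the witnesses $T$ with $|U|\le u$ satisfy
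\begin{equation}\label{eq:wit}
\sum_Tp^{|T|}\le n^u\frac{(2\lambda)^J}{J!},\qquad\text{where }\lambda=A^2p\lesssim b^{2i}/n.
\end{equation}

For crowded edges, let an \emph{item} be one surplus edge with both points in one block, or two surplus edges with points in a common block. Take a maximal family of disjoint items. Every crowded edge outside the family shares a block with a point of the family, and no two such edges share a block. So the number of crowded edges is at most six times the size of the family. Given one address, there are at most $r^\ell$ addresses in the same block. Hence \eqref{eq:wit} also holds for witnesses of $J$ disjoint items, with $u=1$ and
\[
\lambda=r^\ell(Ap+A^3p^2)\lesssim n^{3\epsilon-1/2}.
\]

A violation of (S1), (S2) or (S3) contains a witness with $J=\lceil n^\delta\rceil$, $\lceil n^{2\epsilon+\delta}\rceil$ or $\lceil n^\delta/6\rceil$, respectively. In each case \eqref{eq:wit} is at most $\exp(-J)$. When $u=1$ and $\lambda\le n^{-\Omega(1)}$, it is $o(1)$ already for a large constant $J$. This proves (b).

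For each of the three kinds, the probability of $\lceil k/J\rceil$ edge-disjoint witnesses is at most $(\sum_Tp^{|T|})^{\lceil k/J\rceil}\le\exp(-k)$. If there is no such family, let $Z$ be the union of a maximal edge-disjoint family of each kind. Then $|Z|=O(hk)$ and $G\setminus Z$ is sparse. The bound of $k$ surplus edges follows from \eqref{eq:wit} with $J=k$.

Finally, let $X$ count the nodes $v$ for which $B_{2\rho}(v)$ is not a tree. The count with $J=1$ gives $\mathbb EX\lesssim n^{8\delta}$. Switching two edges changes $X$ by at most some $\tau\lesssim n^{4\delta}$. Any such variable satisfies $\Pr(|X-\mathbb EX|\ge x)\le2\exp(-x^2/(rn\tau^2))$ \cite[Theorem 2.19]{wormald}. So $X>n^{0.9}$ is negligible.
\end{proof}

A \emph{ray} from $v$ is a non-backtracking walk $v=x_0,x_1,\dots,x_{h+1}$. There are $rb^h$ of them. For a node set $U\ni v$ and an edge set $E$, a ray is \emph{$(U,E)$-private} if it visits no end of an edge of $E$ and is the only walk of length at most $h+1$ from $U$ to $x_{h+1}$. In that case its first $i$ steps form the only walk of length at most $i$ from $U$ to $x_i$.

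\begin{lemma}\label{lem:rays}
Let $G$ be tame and let $E\subseteq G$ have at most $n^{1-\delta}$ edges. All but $o(n)$ nodes $v$ lie outside $Z^+$ and have the following property. If $v\in U$, $|U|\le r^{\ell+4}$, and $U\setminus\{v\}$ has $j\le1$ nodes in $B_{2\rho}(v)$, then at least a $1-j/r-o(1)$ fraction of the rays from $v$ are $(U,E)$-private. The error terms are uniform.
\end{lemma}
\begin{proof}
Each node of a uniform ray from a uniform node is uniform. By Markov's inequality, for all but $o(n)$ nodes $v$, all but an $o(1)$ fraction of the rays avoid $Z^+$ and the ends of $E$. Take such a $v$ for which $B_{2\rho}(v)$ is a tree, and consider only those rays. If $j=1$, also discard the rays whose first step leads toward the nearby node of $U$.

For a remaining ray, $x_0,\dots,x_\rho$ is the only walk of length at most $\rho$ from $U$ to $x_\rho$, since any such walk lies in the tree $B_{2\rho}(v)$. Take a search forest of $B_{h+1}(U)$ in $G\setminus Z$. The ray descends this forest until it reaches a node $x_i$, $i\ge\rho$, with a marked point. If there is none, then $x_{h+1}$ has level $h+1$ and the ray is the only shortest path to it from $U$ in $G\setminus Z$. As $x_{h+1}\notin Z^+$, the ray is private in $G$.

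A node at level $i$ is reached along the forest by at most a $b^{-i}$ fraction of the rays. By (S1) and (S2), the fraction lost to marked points is at most
$2n^\delta b^{-\rho}+2n^{2\epsilon+\delta}b^{-\lfloor L/2\rfloor}=o(1)$.
\end{proof}

\subsection{Most roots have rare colors}
\begin{lemma}\label{lem:atoms}
Let $1\le a,a'\le n^{0.7}$, $rn/2\le N\le rn$ and $n/2\le n'\le n$. Each of the following takes any given value with probability $O(\sqrt{rn/(aa')})$, where $a'=a$ in (a) and (c):
\begin{enumerate}
\item[(a)] the number of pairs inside a fixed $a$-set, in a uniform pairing of $N$ points;
\item[(b)] the size of the intersection of a fixed $a'$-set with a uniform $a$-subset of $N$ points;
\item[(c)] the number of nodes met by a uniform $a$-subset of the points of $n'$ nodes, conditioned to have at most two points in each node.
\end{enumerate}
\end{lemma}
\begin{proof}
In (c), count instead the nodes met twice. The ratios of the probabilities of $j+1$ and $j$ are, respectively,
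\[
\frac{(a-2j)(a-2j-1)}{2(j+1)(N-2a+2j+2)},\quad
\frac{(a-j)(a'-j)}{(j+1)(N-a-a'+j+1)},\quad
\frac{b}{2r}\,\frac{(a-2j)(a-2j-1)}{(j+1)(n'-a+j+1)}.
\]
We may assume $aa'/(rn)$ is large. Each ratio decreases, and crosses $1$ at a mode $\mu$ with $\mu=\Omega(aa'/(rn))$ and $\mu=o(\min\{a,a'\})$. For $|j-\mu|\le\sqrt\mu$ the ratio is $1+O(\mu^{-1/2})$. All these $j$ thus have probability comparable to that of $\mu$, which must be $O(\mu^{-1/2})$.
\end{proof}

We turn such polynomial bounds into exponential ones by repetition. A \emph{test} receives a set $E\subseteq G$ of already exposed edges, with $|E|\le n^{1-\delta}$. Using its own random choices, it adaptively exposes the partners of at most $n^{1-\delta}/k$ further points, and then passes or fails. A point is \emph{free} if its partner has not been exposed.

\begin{lemma}\label{lem:repeat}
Suppose that, for every $E$, a test passes with probability at most $q>0$ on a uniform pairing containing $E$. Suppose also that it passes with probability at least $3q$ for each fixed $G\in\mathcal B$ and each input $E\subseteq G$. Then $\Pr(\mathcal B)\le3^{-k}$.
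\end{lemma}
\begin{proof}
Run the test $k$ times, each time with all edges exposed so far as input. Given the history, $G$ is uniform among the pairings containing these edges. The probability of $k$ passes is therefore at most $q^k$. It is also at least $\Pr(\mathcal B)(3q)^k$.
\end{proof}

Call a node \emph{light} if at most $n/M$ nodes have its color.

\begin{lemma}\label{lem:light}
For each fixed $\eta>0$, the event that more than $\eta n$ nodes are not light is negligible.
\end{lemma}
\begin{proof}
The test picks uniform nodes $u,v$, sets $U=\{v\}\cup B_{\ell+2}(u)$, and exposes all edges incident with $B_h(U)$. It passes if $v\notin B_{\ell+2}(u)$, at least half the rays from $v$ are $(U,E)$-private, and $\|f(u)-f(v)\|_\infty\le n^{2\delta}$.

To bound the probability of a pass, first expose the edges incident with $B_h(u)$, which determine $f(u)$. Let $E'$ be the set exposed so far. On a private ray, $x_i$ is at distance more than $i+\ell+2$ from $u$. So $x_i$ is not an end of an edge of $E'$ when $i\ge h-\ell-1$. Now explore from $v$ level by level. At each level $i$ with $h-\ell-1\le i\le h$, proceed in two stages. If the test is to pass, the private rays contain at least $b^i$ distinct edges $x_ix_{i+1}$.

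In the first stage, expose the pairs inside the set of free points at level $i$. This determines $e_i$. A pass requires this set to have at least $b^i$ points. In that case Lemma~\ref{lem:atoms}(a) shows that $e_i$ takes any given value with conditional probability $\lesssim n^{-\epsilon}$.

In the second stage, the partners of the remaining free points at level $i$ form a uniform subset of the free points outside $B_i(v)$. Condition on the members of this subset that lie in ends of $E'$, or in nodes containing at least three members. The rest is distributed as in Lemma~\ref{lem:atoms}(c). A pass requires it to have at least $b^i$ points, since the node $x_{i+1}$ of a private ray has only one edge to level $i$. In that case $s_{i+1}$ takes any given value with conditional probability $\lesssim n^{-\epsilon}$. Then expose the rest of the level.

The $2\ell+1$ coordinates of $f(v)$ are decided in distinct stages. Multiplying the bounds, and summing over the vectors close to $f(u)$, shows that the test passes with probability $\lesssim n^{(4\ell+2)\delta-\gamma}$. This is $o(1/M)$.

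Now fix a tame $G$ with more than $\eta n$ nodes that are not light, and any input $E$. The color classes that lie at least half in $Z^+$ cover $o(n)$ nodes. So at least $\eta n/2$ nodes $v$ satisfy Lemma~\ref{lem:rays} and share their color with at least $n/(2M)$ nodes $u\notin Z^+$. Since $n/M\ge n^{4\epsilon}$, at least $n/(3M)$ of these $u$ are at distance more than $2\rho+\ell+2$ from $v$. The balls $B_h(u)$ and $B_h(v)$ avoid $Z$, so (S3) and admissibility give $\|f(u)-f(v)\|_\infty\le n^{2\delta}$. The test thus passes with probability at least $\eta/(6M)$. Lemmas~\ref{lem:repeat} and \ref{lem:tame} finish the proof.
\end{proof}

\subsection{Gadgets}
\begin{definition}
A \textbf{gadget} of $G$ is a tuple $g=(W,a_1,a_2,z_1,z_2)$. Here $W$ is a non-backtracking walk of length $2t$, the points $a_1,a_2$ extend it at its two ends to a non-backtracking walk $W^+$ of length $2t+2$, and $z_1,z_2$ are arbitrary points. The \textbf{center} $v$ is the middle node of $W$. \textbf{Switch} $i$ consists of the edge at $a_i$ and the edge at $z_i$.
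\end{definition}

Every pairing has the same number of gadgets. In a uniform gadget of a fixed pairing, the center and each of the four switch edges are uniform.

A gadget is \emph{clean} if $W^+$ is the unique shortest path between its ends, and the edges at $z_1,z_2$ are distinct and at distance more than $t+2$ from $v$. In a tame pairing, all but an $o(1)$ fraction of gadgets are clean. For the condition on $W^+$, apply Lemma~\ref{lem:rays} to a uniform ray that starts with $W^+$.

To \emph{flip} switch $i$ is to exchange the partners of $a_i$ and $z_i$. For clean $g$ and $\omega\in\{0,1\}^2$, let $G^\omega$ be obtained by flipping the switches with $\omega_i=1$. Then $g$ is also a gadget of $G^\omega$, and flipping again restores $G$. Our object of interest is the second difference
\[
\nabla(g)=\sum_{\omega}\Phi(G^\omega)\pmod2.
\]
Let $D$ be the set of roots whose core, in some $G^\omega$, contains an edge of each switch. We claim that
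\begin{equation}\label{eq:nabla}
\nabla(g)=\sum_{w\in D}\sum_\omega[c_{G^\omega}(w)]\pmod2.
\end{equation}
Let $w\notin D$. Suppose its core meets switch 1 in $G^\omega$ and switch 2 in $G^{\omega'}$. Each of these two cores avoids the other switch, so by \eqref{eq:mono} both lie in the core in $G^{(\omega_1,\omega_2')}$. This contradicts $w\notin D$. Hence one switch is avoided by all four cores of $w$. By \eqref{eq:mono} and Lemma~\ref{lem:core}, flipping it never changes the color of $w$, so the four terms of $w$ cancel.

We will twice need to select gadgets that do not interfere with each other.

\begin{lemma}\label{lem:select}
Let $\mathcal A$ be a set of gadgets of $G$ of probability $\alpha$. Suppose each member of $\mathcal A$ \emph{forbids} a subset of $\mathcal A$ of probability at most $\zeta/j$, where $\zeta=o(1)$. Given $j$ independent uniform gadgets, we can keep or reject them in order so that the kept ones lie in $\mathcal A$, no kept gadget forbids another, and each is kept with conditional probability at least $\alpha-o(1)$.
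\end{lemma}
\begin{proof}
By Markov's inequality, the gadgets forbidden by a set of probability more than $\sqrt\zeta/j$ have probability at most $\sqrt\zeta$. Reject these, those outside $\mathcal A$, and those that forbid or are forbidden by a gadget already kept. The loss from $\alpha$ is at most $\zeta+2\sqrt\zeta$.
\end{proof}

Call a property of gadgets \emph{usual} if, for each fixed $\eta>0$, the pairings in which more than an $\eta$ fraction of gadgets lack it form a negligible set. Call $g$ \emph{local} in a pairing if
\begin{enumerate}
\item[(L1)] at most $n^{2\epsilon+2\delta}$ roots have a core meeting a switch of $g$;
\item[(L2)] at most $n^{5\delta}$ roots have a core meeting both switches of $g$;
\item[(L3)] every core has at most $(2h+1)k$ edges.
\end{enumerate}

\begin{lemma}\label{lem:local}
It is usual that $g$ is clean and is local in all four pairings $G^\omega$.
\end{lemma}
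\begin{proof}
We first show that a uniform gadget of a tame $G$ is local in $G$ with probability $1-o(1)$. Condition (L3) follows from Lemma~\ref{lem:core}. With probability $1-o(1)$ the gadget is clean and its switches avoid $Z^+$. Then every closed walk of length at most $2h+1$ through a switch edge avoids $Z$. So in (L1) and (L2) we may use the cores $K'(w)=K_{G\setminus Z}(w)$, which have $\lesssim n^{2\epsilon+\delta}$ edges by (S2).

The expected number of these cores meeting a switch is $\lesssim n^{2\epsilon+\delta}$. For (L2), consider one edge from each switch. If one of them is at $z_1$ or $z_2$, the two are independent, and the expected number of cores containing both is $\lesssim n^{4\epsilon+2\delta-1}$. Otherwise they are the end edges of $W^+$. In a clean gadget these two oriented edges determine $W^+$, so the expected number is at most
\[
\sum_w\frac{4|K'(w)|^2}{nrb^{2t+1}}\lesssim n^{4\delta}.
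\]
Markov's inequality gives (L1) and (L2).

Now fix $\omega$ and $\eta$. Let $\mathcal B$ be the set of tame $G$ in which at least an $\eta$ fraction of gadgets are clean but not local in $G^\omega$. For each such gadget, choose closed walks in $G^\omega$ that certify the violation, with $\lesssim k$ edges in total. Let it forbid the gadgets that have a switch edge in this certificate, in its walk $W$, or in its switches. These have probability $\lesssim k/n$, which is $o(1/k)$.

Take $j=\lceil\xi k\rceil$ independent gadgets, where $\xi>0$ is a small constant. For $G\in\mathcal B$, Lemma~\ref{lem:select} keeps all of them with probability at least $(\eta/2)^j$. If it does, flip all of them according to $\omega$. Every certificate survives, so none of the $j$ gadgets is local in the new pairing. This operation is injective on the tuples $(G,g_1,\dots,g_j)$, and all tuples are equally likely. By the first part of the proof,
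\[
\Pr(\mathcal B)\,(\eta/2)^j\le\Pr(G\text{ is not tame})+o(1)^j.
\]
For $\xi$ small enough in terms of $\eta$, this makes $\mathcal B$ negligible.
\end{proof}

Thus $\nabla(g)$ usually has at most $16n^{5\delta}$ nonzero coordinates. The next lemma locates one of them.

\begin{lemma}\label{lem:odd}
It is usual that $g$ is clean and $\nabla(g)$ has coordinate $1$ at the color $c_G(v)$ of its center.
\end{lemma}
\begin{proof}
A \emph{tie} is a pair $(w,\omega)\ne(v,00)$ with $w\in D\cup\{v\}$ and $c_{G^\omega}(w)=c_G(v)$. Formula \eqref{eq:nabla} also holds with $D\cup\{v\}$ in place of $D$. So it suffices to show that there is usually no tie.

Let $U_0$ be the set of ends of the four switch edges, and $U_1$ the set of ends of the edges at $z_1,z_2$. Distances to $U_0$ are the same in all $G^\omega$, and every closed walk of length at most $2h+1$ through a switch edge lies in $B_h(U_0)$. Hence the edges incident with $B_h(U_0)$ determine $D$.

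The test picks a uniform gadget and exposes those edges. It fails unless $g$ is clean and $|D|\le4n^{5\delta}$. Otherwise it exposes the edges incident with $B_h(D\cup\{v\})$, and passes if there is a tie and the following hold.
\begin{enumerate}
\item[(R1)] For each $w\in D\setminus\{v\}$, at least half the rays from $v$ are $(U_0\cup\{v,w\},E)$-private.
\item[(R2)] At least half the rays from $v$ are $(U_1\cup\{v\},E)$-private. For each of the two halves of $W^+$, so are at least half the rays starting with it.
\end{enumerate}
In a tame pairing, for any input $E$, these conditions fail for only an $o(1)$ fraction of gadgets. This follows from Lemma~\ref{lem:rays}, because $U_0$ avoids $B_{2\rho}(v)$ for clean gadgets. For the second part of (R2) we also use Markov's inequality: given $v$ and $U_1$, each half of $W^+$ is a uniform non-backtracking walk from $v$. By Lemmas~\ref{lem:repeat} and \ref{lem:local}, it remains to show that the test passes with probability $o(1)$ on a uniform pairing containing $E$.

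\emph{Ties with $w\ne v$.} After determining $D$, fix $w\in D\setminus\{v\}$ and $\omega$. Expose the edges incident with $B_h(U_0\cup\{w\})$ or with $B_{h-1}(v)$. The first of these sets contains the ball of $w$ in $G^\omega$, so $c_{G^\omega}(w)$ is known. The last edges of the rays in (R1) are not exposed, so a pass requires at least $b^h$ free points in $B_h(v)$. A tie prescribes the number of edges of $B_h(v)$, and hence the number of pairs among these points. By Lemma~\ref{lem:atoms}(a) this has probability $\lesssim n^{-\epsilon}$. The sum over $w$ and $\omega$ is $o(1)$.

\emph{Ties with $w=v$.} Fix $\omega\ne00$, let $g$ be clean, and consider a ray that is private as in (R2). We claim that any walk of length at most $h+1$ from $v$ to $x_{h+1}$ in $G^\omega$ is the ray itself. By privacy, it is enough to show that the walk uses no new edge. Every new edge joins $U_1$ to $U_0\setminus U_1$. The last new edge on the walk cannot end in $U_1$, again by privacy. So it leads from $U_1$ to a node whose distance from $v$ in $G$ is at most $t+1$. But the walk needs at least $t+1$ steps to reach $U_1$, so it arrives at that node after at least $t+2$ steps. This puts $x_{h+1}$ within distance $h$ of $v$ in $G$, a contradiction.

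Now expose, besides $E$, only the gadget and the edges at nodes within distance $h-1$ of $v$ in $G$ or in $G^\omega$. Let $X$ and $X'$ be the sets of free points in the height-$h$ balls of $v$ in $G$ and $G^\omega$. Expose the partners of $X'\setminus X$, and then the pairs inside $X\setminus X'$. Let $Y\subseteq X\setminus X'$ and $Y'\subseteq X\cap X'$ be the points still free. Pairs inside $Y'$ belong to both balls. So the difference between the edge counts of the two balls is a known number plus the number of pairs between $Y$ and $Y'$. The partners of $Y$ form a uniform subset of the free points outside $Y$.

By the claim, a private ray that starts with a half of $W^+$ whose switch is flipped has both $x_h$ and $x_{h+1}$ outside the ball in $G^\omega$. It therefore leaves $x_h$ through a point of $Y$. A private ray that avoids both end edges of $W^+$ has the same levels in the two pairings, and leaves $x_h$ through a point of $Y'$. At most $2b^{h-t}$ private rays use one of these end edges. Thus a pass requires $|Y|\ge b^{h-t}/2$ and $|Y'|\ge b^h$. By Lemma~\ref{lem:atoms}(b), the edge counts then agree with probability $\lesssim\sqrt{n/b^{2h-t}}\lesssim n^{-\delta/2}$.
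\end{proof}

\subsection{The upper bounds}
\begin{proof}[Proof of Proposition~\ref{prop}]
Call a gadget \emph{good} if its center is light and it has the properties in Lemmas~\ref{lem:local} and \ref{lem:odd}. Outside a negligible set $\mathcal E$, at least a $0.999$ fraction of gadgets are good. Fix $G\notin\mathcal E$. Let a good gadget $g$ forbid a good gadget $g'$ with center $v'$ in either of two cases:
\begin{enumerate}
\item[(i)] a switch edge of $g'$ lies in the walk or the switches of $g$, or in a core $K_{G^\omega}(w)$ that meets a switch of $g$, where $G^\omega$ is one of the four pairings defined by $g$;
\item[(ii)] $\nabla(g)$ is nonzero at $c_G(v')$.
\end{enumerate}
By (L1) and (L3), case (i) has probability $\lesssim n^{2\epsilon+2\delta}k/n$. Since $v'$ is light, case (ii) has probability at most $16n^{5\delta}/M$. Both are $o(1/m)$. Draw independent uniform gadgets $g_1,\dots,g_m$. By Lemma~\ref{lem:select} and Markov's inequality, with probability at least $\frac12$ there is a set $I$ of at least $0.99m$ indices whose gadgets are good and do not forbid each other.

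Let $P$ be $G$ with the switch edges of all $g_i$, $i\in I$, deleted. Let $P_i^\omega$ be $P$ with the four switch edges of $g_i$ put back in state $\omega$, and set $\Delta_i(\omega)=\Phi(P_i^\omega)-\Phi(P)$. We claim that
\begin{equation}\label{eq:add}
\Phi(G)=\Phi(P)+\sum_{i\in I}\Delta_i(00),\qquad \sum_\omega\Delta_i(\omega)=\nabla(g_i)\pmod2.
\end{equation}
Both are checked root by root, using \eqref{eq:mono} and Lemma~\ref{lem:core}. By (i), a core $K_G(w)$ meets the switches of at most one selected gadget. So it lies in $P_i^{00}$ for some $i$. Then $w$ has the same core in $G$ and $P_i^{00}$, and the same core in $P_j^{00}$ and $P$ for every $j\ne i$. This gives the first identity.

For the second, let $G^\omega$ refer to $g_i$, and let $G_i$ be $G$ without the switch edges of $g_i$. We show that $\Delta_i(\omega)=\Phi(G^\omega)-\Phi(G_i)$. If $K_{G^\omega}(w)$ avoids the switches of $g_i$, then $w$ contributes zero to both sides. Otherwise this core avoids the other selected switches, by (i). Then $w$ has the same core in $G^\omega$ and $P_i^\omega$, and the same core in $G_i$ and $P$. Summing over the four states proves \eqref{eq:add}.

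By (ii) and Lemma~\ref{lem:odd}, $\nabla(g_i)$ is the only selected second difference that is nonzero at the color of the center of $g_i$. These vectors are therefore linearly independent over $\mathbb F_2$. Consequently, if $\Phi(G)=y$, the following event $\mathcal F_I$ holds:
\begin{itemize}
\item the $4|I|$ switch edges are distinct and lie on none of the walks $W$ of the gadgets $g_i$, $i\in I$;
\item the vectors $\sum_\omega\Delta_i(\omega)$, $i\in I$, are linearly independent over $\mathbb F_2$;
\item $\Phi(P)+\sum_{i\in I}\Delta_i(00)=y$.
\end{itemize}

We now bound $\Pr(\mathcal F_I)$ for a fixed $I$, with both $G$ and $(g_i)_{i\in I}$ random. Flips divide the equally likely tuples satisfying the first two conditions into orbits of size $4^{|I|}$. On an orbit, $P$ and the four vectors of each gadget are fixed, and the states $\omega_i$ are independent and uniform. Let $\sigma$ be a uniform vector over $\mathbb F_2$ indexed by colors. Fourier inversion gives, for every $y'$,
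\[
\Pr\Big(\sum_{i\in I}\Delta_i(\omega_i)=y'\bmod 2\Big)\le\mathbb E_\sigma\prod_{i\in I}\Big|\frac14\sum_\omega(-1)^{\sigma\cdot\Delta_i(\omega)}\Big|\le\Big(\frac34\Big)^{|I|}.
\]
For the last step, the bits $\sigma\cdot\sum_\omega\Delta_i(\omega)$ are independent and uniform, and the $i$th factor equals $\frac12$ when the $i$th bit is $1$. There are at most $\exp(0.06m)$ sets $I$ of size at least $0.99m$. Therefore
\[
\tfrac12\Pr(\Phi(G)=y,\ G\notin\mathcal E)\le\exp(0.06m)\,(3/4)^{0.99m}\le\exp(-m/5).\qedhere
\]
\end{proof}

We deduce the upper bounds of Theorem~\ref{thm:main} for every admissible color, and hence for NGNN by Lemma~\ref{lem:adm}. By \eqref{eq:simple}, conditioning on simplicity multiplies the two bounds of Proposition~\ref{prop} by at most $\exp(n^{o(1)})$. Adding them, and letting $\kappa\uparrow\frac12-\epsilon$ and $\theta\uparrow\min\{\gamma,\frac12-\epsilon\}$, proves part (a).

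For part (b), partition the simple pairings by the value of $\Phi$. The classes that lie at least half in $\mathcal E$ have total probability $o(1)$. Every other class has probability at most $4\exp(r^2-n^\theta/5)$. Let $\kappa\downarrow2\epsilon$ and $\theta\uparrow\min\{\gamma,1-4\epsilon\}$.

\subsection{The lower bound}
We return to the color \eqref{eq:ngnn}. We first count profiles, and then the colors with a given profile.

\begin{lemma}\label{lem:profiles}
There is a fixed list of $\lesssim n^{(2\ell+1)(\epsilon+2\delta)}$ vectors which, for almost every $G\in\mathcal G_{n,r}$, contains all profiles of $G$.
\end{lemma}
\begin{proof}
Fix a root. Let $\alpha_i$ be the number of edges inside level $i$, and put $\beta_i=e_i-s_{i+1}$. These count the surplus edges. Let $q_i$ be the number of points at level $i$ not paired with the previous level. Then
\begin{equation}\label{eq:rec}
q_0=r,\qquad e_i=q_i-2\alpha_i,\qquad s_{i+1}=e_i-\beta_i,\qquad q_{i+1}=bq_i-2b\alpha_i-r\beta_i.
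\end{equation}
So $f(v)$ is an affine function of the $\alpha_i$ and $\beta_i$, whose coefficients are $O(b^{h-i})$.

Put $i_0=\lfloor(\frac12-\delta)L\rfloor$ and $\lambda_i=n^{2\delta}b^i/\sqrt n$. For $i_0\le i\le h$, pair the free points of level $i$ one at a time. Let $\bar\alpha_i$ and $\bar\beta_i$ be the sums, over these steps, of the conditional probabilities of increasing $\alpha_i$ and $\beta_i$. Both are always $\lesssim b^{2i}/n$. Freedman's inequality \cite{freedman} says that a martingale with increments bounded by $1$ and total conditional variance at most $V$ deviates by $\lambda$ with probability at most $2\exp(-\lambda^2/(2V+2\lambda))$. Hence
\[
|\alpha_i-\bar\alpha_i|\le\lambda_i,\qquad|\beta_i-\bar\beta_i|\le\lambda_i
\]
for all roots and all these $i$, except with probability $\exp(-n^{\delta-o(1)})$. By \eqref{eq:simple}, this holds for almost every simple pairing. We also assume the conclusions of Lemma~\ref{lem:tame}(b). In particular, $\sum_{i\le h}(\alpha_i+\beta_i)\le J:=n^{2\epsilon+\delta}$.

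Level $i$ takes $q_i-O(J)$ steps. At step $j$ there are $q_i-j+O(J)$ free points at level $i$, and $bj+O(rJ)$ free points in the nodes already found at level $i+1$. There are $rn-O(rb^h)$ free points in all. Since $\epsilon<\frac16$, both $b^hJ/n$ and $b^{3h}/n^2$ are $n^{-\Omega(1)}$. Summing over $j$ gives
\[
\bar\alpha_i=\frac{q_i^2}{2rn}+o(1),\qquad\bar\beta_i=\frac{bq_i^2}{2rn}+o(1).
\]

The numbers $(\alpha_i,\beta_i)_{i<i_0}$ have sum at most $C$, so they can be chosen in at most $(2h+1)^C$ ways. Fix a choice. It determines $\nu=q_{i_0}b^{-i_0}\le r$. By \eqref{eq:rec}, $q_ib^{-i}=\nu+O(Jb^{-i_0})$ for $i_0\le i\le h$. Therefore
\[
|q_i^2-\nu^2b^{2i}|/n\lesssim n^{3\epsilon-1/2}\lambda_i.
\]
So $\alpha_i$ and $\beta_i$ are each within $2\lambda_i$ of a value determined by our choice. Each of the $2\ell+1$ coordinates of $f(v)$ then lies in a fixed interval of length $O(\sum_i\lambda_ib^{h-i})\lesssim n^{\epsilon+2\delta}$.
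\end{proof}

\begin{lemma}\label{lem:pieces}
The balls with a given profile and at most $C$ crowded edges have $O_{C,\ell}(1)$ different colors.
\end{lemma}
\begin{proof}
Put $a=h-\ell+1$. Remove from the ball all nodes at levels below $a$ and all edges inside level $a$. Call the resulting components \emph{pieces}. Each piece is a union of blocks. Its \emph{type} is its isomorphism type, with each node labeled by its level and its degree in the ball.

By induction on $j$, a node at level at most $h-j$ has the same color $\chi_j$ as a node of the infinite $r$-regular tree. So all removed nodes have one fixed color $\chi_\ell$. Moreover, every removed edge at a piece leads to a node of level at most $a$, whose colors $\chi_0,\dots,\chi_{\ell-1}$ are fixed. Thus $|B_{h-\ell}(v)|$ and the multiset of types of pieces determine $c(v)$.

Call a piece \emph{exceptional} if it contains a point of a crowded edge. A point of an uncrowded surplus edge is the only marked point in its block, so its piece contains points of no other surplus edge. Hence the exceptional pieces have at most $2C$ marked points in total, and each of their blocks has at least one. The tree paths from these points to level $a$ have at most $2C\ell$ nodes. The rest of these pieces consists of complete $b$-ary trees reaching level $h$. So there are $O_{C,\ell}(1)$ possibilities for the multiset of exceptional types. Fix one.

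Every other piece has one of the following $2\ell$ types:
\begin{enumerate}
\item two blocks joined by one edge inside level $i$, for some $a<i\le h$;
\item two blocks joined by one edge between levels $i-1$ and $i$, for some $a<i\le h$;
\item one block whose only marked point is at level $a$ and belongs to a removed edge;
\item one block with no marked point.
\end{enumerate}
For $a<i\le h$, the profile determines the number $(rs_i-e_{i-1}-e_i)/2$ of edges inside level $i$, and the number $e_{i-1}-s_i$ of surplus edges between levels $i-1$ and $i$. It also determines the number $bs_a-e_a$ of marked points at level $a$ on removed edges, and the number $s_a$ of blocks. After subtracting the contributions of the exceptional pieces, these give the number of pieces of each type.
\end{proof}

By Lemmas~\ref{lem:tame}(b), \ref{lem:profiles} and \ref{lem:pieces}, almost every graph takes all its root colors from a fixed list of size $\lesssim n^{\gamma+(4\ell+2)\delta}$. These graphs have at most $N=\exp(n^{\gamma+(4\ell+2)\delta+o(1)})$ histograms. Among these histograms, those of probability less than $1/(nN)$ have total probability at most $1/n$. So $\pi(G)\ge1/(nN)$ for almost every $G$. Letting $\delta\downarrow0$ gives the lower bound in part (b).

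Finally, if $\epsilon\le1/(4\ell+4)$, then $\gamma\le\frac12-\epsilon$. Averaging part (a) and the lower bound of part (b) gives the formula for $\bar\pi$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs of Theorems~\ref{thm:below} and \ref{thm:de}}\label{app:other}
\begin{proof}[Proof of Theorem~\ref{thm:below}]
Apply \eqref{eq:wit} to simple pairings, with $u=1$ and $\lambda\lesssim n^{-2\epsilon}$. In almost every graph, each $B_h(v)$ has at most $C=C(\epsilon)$ surplus edges. Its core then has at most $C$ independent cycles, at most $C(2h+1)$ edges, and no leaf other than possibly the root. It is therefore a subdivision of one of $O_C(1)$ rooted multigraphs. By Lemma~\ref{lem:core}, there are $(\log n)^{O_C(1)}$ possible rooted balls. So a $1-o(1)$ fraction of the graphs produce at most $N=\exp((\log n)^{O_C(1)})$ outputs. The Cauchy--Schwarz inequality gives $\bar\pi\ge(1-o(1))/N$.
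\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:de}]
With distance features, one layer followed by subgraph pooling determines $s_i$ and $e_i$ for all $i<h$. Fix $0<\epsilon'<\min\{\epsilon,\frac16\}$, and put $h'=\lfloor(\frac12+\epsilon')L\rfloor$ and $\ell'=\lceil1/\epsilon'\rceil$. In an $r$-regular multigraph, the color $c'(v)=(s_i,e_i)_{i\le h'}$ is an invariant of the rooted ball $B_{h'}(v)$. It determines the number $(r|B_{h'}(v)|-e_{h'})/2$ of edges of this ball, and its exact profile for the parameters $h',\ell'$. So it is admissible.

The output of the network determines the histogram of $c'$. Hence the upper bounds of Theorem~\ref{thm:main} apply, with exponent $\frac12-\epsilon'$ for every $G$ and $1-4\epsilon'$ for almost every $G$. Let $\epsilon'\downarrow0$. The matching lower bound is $\pi(G)\ge1/|\mathcal G_{n,r}|\ge n^{-rn}=\exp(-n^{1+o(1)})$.
\end{proof}

\end{document}
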